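# BEST ENTROPY ESTIMATES AND THE ORDER OF THE MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best Boltzmann–Shannon entropy estimates converge in $L_1$ whatever the order in which the moments are supplied. It is asked when the same is true of uniform convergence, for a density bounded above and away from zero. For trigonometric moments, with sines and cosines counted separately, this is so exactly when the moments are absolutely summable. For algebraic moments on $[0,1]$ it is so whenever the density is Hölder continuous with exponent greater than $1/2$, with an error bound that holds whichever higher moments are added. In both problems the exponent $1/2$ is insufficient.

**Key words.** moment problem, entropy, rearrangement, unconditional convergence, Wiener algebra, Müntz space

**AMS(MOS) subject classifications.** primary 41A25, 44A60; secondary 41A30, 42A20

## 1. Introduction

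We consider two moment problems. In the *trigonometric* problem, $\mu$ is normalized Lebesgue measure on the circle, $a_0=1$, $a_{2k-1}(s)=\cos ks$, and $a_{2k}(s)=\sin ks$. In the *algebraic* problem, $\mu$ is Lebesgue measure on $[0,1]$ and $a_k(s)=s^k$. The unknown density $\bar x$ has moments $b_i=\int\bar xa_i\,d\mu$, and we assume throughout that $\log\bar x\in L_\infty$.

Let $\Omega$ be a finite set of indices containing $0$. The best entropy estimate $x_\Omega$ is the solution of

$$(\mathrm P_\Omega)\qquad\begin{cases}\text{minimize}&\int x\log x\,d\mu\\ \text{subject to}&\int xa_i\,d\mu=b_i,\quad i\in\Omega,\\ &0\le x\in L_1.\end{cases}$$

An *ordering* is an enumeration $0=i_0,i_1,i_2,\dots$ of all the indices. Given an ordering, $x_n$ denotes the estimate for $\Omega=\{i_0,\dots,i_n\}$.

Borwein and Lewis [5] deduced from the Kadec property of the entropy that $x_n\to\bar x$ in $L_1$. Their argument applies to every ordering. They also obtained uniform convergence when $\Delta_nE_n\to0$. Here $E_n$ is the uniform distance from $\log\bar x$ to the span of the moment functions in use, and $\Delta_n$ is the largest ratio of the uniform and $L_1$ norms on that span.

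In the natural order, this criterion covers $\bar x\in C^1$ in the trigonometric problem and $\bar x\in C^2$ in the algebraic problem. The $L_2$ estimates of Barron and Sheu [1] lower these requirements to Hölder exponents above $1/2$ and $1$, respectively; see [4] for other entropies. Such criteria do not survive rearrangement. For example, the presence of $s^k$ forces $\Delta_n\ge k+1$, so $\Delta_n$ may grow as fast as we please.

This paper asks for which densities the uniform convergence, like the $L_1$ convergence, is independent of the ordering. We know of no earlier treatment of the question.

In the trigonometric problem the answer is $\sum|b_i|<\infty$ (Corollary 3.4). The same condition characterizes uniform boundedness in every ordering, a property related to the question raised in [5, Note 4 after Corollary 3.3]. The analogue for Fourier partial sums is elementary (see [8]), since each term can be included or omitted independently. Here a new moment changes all the multipliers, and we use inequality constraints to recover control of their signs.

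In the algebraic problem, Hölder exponents above $1/2$ suffice in every ordering (Corollary 5.5), while the exponent $1/2$ fails even in the natural one (Proposition 5.6). Thus we need only the smoothness classically required for Legendre series in their natural order [16]. The proof uses the invariance of a span of monomials under dilation, together with estimates for exponential sums that do not depend on the number of terms.

## 2. Multipliers with prescribed signs

Write $V=V_\Omega$ for the span of $\{a_i\mid i\in\Omega\}$, and $\Pi$ for the orthogonal projection of $L_2(\mu)$ onto $V$. We set $\Phi(u):=e^u-1-u$. For $f\in L_\infty$, define
$$J(p):=\int(e^p-e^fp)\,d\mu .$$

**LEMMA 2.1.** *Suppose $\|f\|_\infty\le M$. Then $J$ has a unique minimizer $p=p_\Omega(f)$ on $V$, characterized by*
$$\Pi(e^p-e^f)=0,\tag{1}$$
*and $\|p\|_1\le C(M)$. For fixed $\Omega$, the map $p_\Omega$ is Lipschitz in the uniform norm on bounded sets. If $f_1,f_2,p_\Omega(f_1),p_\Omega(f_2)$ are all bounded by $M$, then*
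$$\|p_\Omega(f_1)-p_\Omega(f_2)\|_2\le e^{2M}\|f_1-f_2\|_2.\tag{2}$$

*Proof.* The function $J$ is strictly convex, $J(0)=1$, and $J(p)\ge c\|p\|_1-C$ with positive constants depending only on $M$. This gives the first assertions. Subtracting two instances of (1) and integrating against $p_\Omega(f_1)-p_\Omega(f_2)$ gives (2). The Lipschitz property follows from the $L_1$ bound, (2), and the equivalence of norms on $V$. □

By duality [5, Theorem 4.2], $x_\Omega=\exp p_\Omega(\log\bar x)$. Note also that $p_\Omega(v)=v$ for $v\in V$.

The next lemma is complementary slackness for entropy problems with inequality constraints (see [10]). Its linear counterpart goes back to [14].

**LEMMA 2.2.** *Let $\Omega_0\ni0$ and $K$ be disjoint finite sets of indices, and let $\sigma_i=\pm1$ for $i\in K$. There is a set $\Omega$, with $\Omega_0\subset\Omega\subset\Omega_0\cup K$, such that $\log x_\Omega=\sum\lambda_ia_i$ satisfies*
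$$\sigma_i\lambda_i\ge0\quad\text{and}\quad\sigma_i\int x_\Omega a_i\,d\mu\ge\sigma_ib_i\qquad(i\in K).$$

*Proof.* With $f=\log\bar x$, minimize $J$ over those $p=\sum\lambda_ia_i\in V_{\Omega_0\cup K}$ for which $\sigma_i\lambda_i\ge0$ on $K$. Put $\Omega:=\Omega_0\cup\{i\mid\lambda_i\ne0\}$. The derivative $\partial J/\partial\lambda_i=\int e^pa_i\,d\mu-b_i$ vanishes for $i\in\Omega$, so $e^p=x_\Omega$. Its product with $\sigma_i$ is nonnegative for every $i\in K$. □

## 3. The trigonometric moment problem

Let $A$ be the Banach algebra of real functions with absolutely convergent Fourier series. For $u=\alpha_0+\sum(\alpha_k\cos ks+\beta_k\sin ks)$ its norm is
$$\|u\|_A=|\alpha_0|+\sum(\alpha_k^2+\beta_k^2)^{1/2}.$$
Both $\Pi$ and $I-\Pi$ are contractions on $A$, and $\sum_i|\int ua_i\,d\mu|\le\|u\|_A$. Moreover, $\bar x\in A$ exactly when $\sum|b_i|<\infty$.

**THEOREM 3.1.** *Suppose $\sum|b_i|=\infty$. There is a set $S_0$ of full measure with the following property. For each countable $D\subset S_0$, some ordering gives*
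$$\liminf_{n\to\infty}x_n(s)=0\quad\text{and}\quad\limsup_{n\to\infty}x_n(s)=\infty$$
*at every point of a dense $G_\delta$ set containing $D$.*

*Proof.* Choose signs with $\sigma_ib_i=|b_i|$. For $\varepsilon=\pm1$, let
$$K_\varepsilon(s):=\{i\ge1\mid\varepsilon\sigma_ia_i(s)\ge1/2\}.$$
We first repeat the Denjoy–Lusin argument [19, Chap. VI]. For any measurable $E$, Fejér's lemma gives $\mu(E\cap\{\pm a_i\ge1/2\})\to\mu(E)/3$. Hence $\sum_{i\in K_\varepsilon(s)}|b_i|$ has infinite integral over every set of positive measure. It is therefore infinite, for both signs, on a set $S_0$ of full measure.

Fix $s\in S_0$, a sign $\varepsilon$, and a finite set $\Omega_0\ni0$. Apply Lemma 2.2 to a finite set $K\subset K_\varepsilon(s)\setminus\Omega_0$, and write $p=\log x_\Omega$ and $L=\sum_K|\lambda_i|$. By Lemma 2.1, $\sum_{\Omega_0}|\lambda_i|\le C_0$, with $C_0$ independent of $K$. The two conclusions of Lemma 2.2 give
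$$\varepsilon p(s)\ge L/2-C_0$$
and
$$\sum_K|b_i|\le\sum_K\Big|\int e^pa_i\,d\mu\Big|\le\|e^p\|_A\le e^{\|p\|_A}\le e^{L+C_0}.$$
Thus $\varepsilon\log x_\Omega(s)$ can be made arbitrarily large with $\Omega\supset\Omega_0$.

We may assume that $D$ is dense. Let $(s_j,\varepsilon_j)$ run through $D\times\{\pm1\}$, taking each value infinitely often. Choose successively $\Omega_j\supset\Omega_{j-1}\cup\{j\}$ with $\varepsilon_j\log x_{\Omega_j}(s_j)>j$, and take an ordering having the $\Omega_j$ as initial segments. Each of the sets $\bigcup_n\{\log x_n>N\}$ and $\bigcup_n\{\log x_n<-N\}$ is open and contains $D$. Their intersection over $N=1,2,\dots$ is the required set. □

For the converse we need Baxter's inequality [3] for arbitrary index sets. This is a form of Wiener's lemma for matrices [2]; we include a proof modelled on Newman's [13].

**LEMMA 3.2.** *If $0<w\in A$, there is a constant $C$, independent of $\Omega$, such that $\|u\|_A\le C\|\Pi(wu)\|_A$ for all $u\in V$.*

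*Proof.* Scale so that $w\le1$, and put $\rho:=\|1-w\|_\infty<1$. Choose $\eta>0$ with $\rho+3\eta<1$, and write
$$1-w=q+\sum_kr_k\cos(ks+\varphi_k),$$
where $q$ is a trigonometric polynomial of degree $d$ and $\sum|r_k|\le\eta$. Then $\|q\|_\infty\le\rho+\eta$.

Let $Tu:=\Pi((1-w)u)$, and expand $T^j\cos(\nu s+\varphi)$ using this decomposition. Consider a term involving $q$ exactly $j-l$ times, together with the frequencies $k_1,\dots,k_l$. Its $L_2$ norm is at most $(\rho+\eta)^{j-l}|r_{k_1}\cdots r_{k_l}|$. Its spectrum lies within $jd$ of the points $\pm\nu\pm k_1\pm\dots\pm k_l$, and so has at most $2^{l+1}(2jd+1)$ elements. By the Cauchy–Schwarz inequality,
$$\|T^j\|_{A\to A}\le(4jd+2)^{1/2}(\rho+\eta+\sqrt2\eta)^j.$$
This is summable, and $u=\sum_jT^j\Pi(wu)$ for $u\in V$. □

**THEOREM 3.3.** *Suppose $\bar x\in A$, and let $\epsilon_\Omega:=\|(I-\Pi)\log\bar x\|_A$. There are constants $c,C>0$, depending only on $\bar x$, such that whenever $\epsilon_\Omega\le c$,*
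$$\epsilon_\Omega\le\|\log x_\Omega-\log\bar x\|_A\le C\epsilon_\Omega.$$

*Proof.* By the Wiener–Lévy theorem [19, Chap. VI], $f:=\log\bar x\in A$. Put $r:=f-\Pi f$, and let $L$ be the inverse of $u\mapsto\Pi(\bar xu)$ on $V$. For $p=\Pi f+u$, equation (1) becomes
$$u=L\Pi\big(\bar x\,(r-\Phi(u-r))\big).$$
By Lemma 3.2, $\|L\|\,\|\bar x\|_A\le C_1$ independently of $\Omega$. On the ball $\|u\|_A\le2C_1\epsilon_\Omega$ in $V$, the map $u\mapsto\Phi(u-r)$ has size $O(\epsilon_\Omega^2)$ and Lipschitz constant $O(\epsilon_\Omega)$. For small $\epsilon_\Omega$ the right-hand side is therefore a contraction of this ball into itself. Its fixed point gives the upper bound. The lower bound follows from $(I-\Pi)(p-f)=-r$. □

Since $\epsilon_\Omega\to0$ along any ordering, we obtain the following characterization.

**COROLLARY 3.4.** *For the trigonometric problem with $\log\bar x\in L_\infty$, the following are equivalent:*

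(a) $\sum|b_i|<\infty$;

(b) *in every ordering, $\|x_n-\bar x\|_\infty\to0$;*

(c) *in every ordering, $\sup_n\|x_n\|_\infty<\infty$.*

*Notes.* (1) By Bernstein's theorem, (a) holds if $\bar x$ is Hölder continuous with exponent greater than $1/2$. It can fail for exponent $1/2$ [19, Chap. VI, §3].

(2) The natural order can succeed when (a) fails. Take $f=\log\bar x=\sum_{k\ge2}\sin ks/(k\log k)$, so that $\bar x\notin A$. In the natural order, $\Pi f\to f$ uniformly [19, Chap. V], and $\sqrt n\|f-\Pi f\|_2\to0$. Put $f_\tau:=\Pi f+\tau(f-\Pi f)$ for $0\le\tau\le1$. As long as $\|p_\Omega(f_\tau)-\Pi f\|_\infty\le1$, inequality (2) bounds this norm by $C\sqrt n\|f-\Pi f\|_2$. For large $n$ the bound persists to $\tau=1$ by continuity. Thus $x_n\to\bar x$ uniformly (compare [1]), although Theorem 3.1 applies.

(3) The proof of Theorem 3.1 may separate $\cos ks$ from $\sin ks$. We have not settled the necessity of (a) for orderings that keep these pairs together.

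## 4. Real exponential sums

We now prepare for the algebraic problem, which becomes a problem about exponential sums under the substitution $s=e^{-t}$. The use of Blaschke products and contour integrals for such sums is classical [7], [6].

Functions on $(0,\infty)$ are extended by zero unless stated otherwise, and $\|\cdot\|$ is the norm of $L_2(\mathbb R)$. We write
$$\hat F(z):=\int F(t)e^{-zt}dt,\qquad D_\tau F:=F(\cdot+\tau)-F,\qquad[F]^2:=\sup_{\tau>0}\tau^{-1}\|D_\tau F\|^2.$$
Let $\mathcal H_+$ and $\mathcal H_-$ be the Hardy spaces of the right and left half-planes, normed so that the transform is an isometry. Their elements satisfy
$$|\Theta(z)|\le\|\Theta\|\,(2|\operatorname{Re}z|)^{-1/2}.\tag{3}$$
By Plancherel's theorem, for $R>0$,
$$\frac1{2\pi}\int\frac{y^2}{y^2+R^2}|\hat F(iy)|^2dy=\frac R2\int_0^\infty e^{-R\tau}\|D_\tau F\|^2d\tau\le\frac{[F]^2}{2R}.\tag{4}$$
Define $S_RF(t):=\frac1{2\pi}\int_{-R}^R\hat F(iy)e^{iyt}dy$. It follows from (4) that $\|F-S_RF\|^2\le[F]^2/R$ and $|(S_RF)'|\le R[F]$. Hence
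$$R\int_t^{t+1/R}|F(\tau)-S_RF(t)|\,d\tau\le2[F].\tag{5}$$

For a finite set $\Lambda\subset(0,\infty)$, let $W$ be the span of $\{e^{-\nu t}\mid\nu\in\Lambda\}$ on $(0,\infty)$, and put
$$B(z):=\prod_{\nu\in\Lambda}\frac{\nu-z}{\nu+z},\qquad\psi(y):=\sum_{\nu\in\Lambda}\frac{2\nu}{\nu^2+y^2}.$$
If $U\in W$, then $\hat U/B\in\mathcal H_-$. If $G\in L_2(0,\infty)$ is orthogonal to $W$, then $\hat G/B\in\mathcal H_+$. Let $\mathcal B$ denote the unitary operator with multiplier $B(iy)$, and $\mathbf1_+$ the indicator of $(0,\infty)$. Then $\mathcal B\mathbf1_+\mathcal B^{-1}$ is the orthogonal projection onto $L_2(0,\infty)\ominus W$.

Let $\Gamma_R$ consist of the two arcs $z=-\xi\pm i\sqrt{R^2+\xi^2}$, $\xi\ge0$. On these arcs, $|dz|\le\sqrt2\,d\xi$ and $|z|\ge R$.

**LEMMA 4.1.** *If $\operatorname{Re}z\ge0$, then $|B(z)|\le e^{-\psi(|z|)\operatorname{Re}z}$. If $z\in\Gamma_R$, then $|B(z)|\le e^{\psi(R)|\operatorname{Re}z|}$.*

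*Proof.* Let $z=\xi+iy$ with $\xi\ge0$, and put $a:=2\nu\xi/(\nu^2+|z|^2)$. Then $\log|(\nu+z)/(\nu-z)|=\operatorname{artanh}a$, and
$$a\le\operatorname{artanh}a\le\frac a{\sqrt{1-a^2}}=\frac{2\nu\xi}{|\nu^2-z^2|}.$$
When $y^2-\xi^2=R^2$, the last denominator is at least $\nu^2+R^2$. Sum over $\nu$ and use $B(-z)=1/B(z)$. □

**LEMMA 4.2.** *If $U\in W$, $R>0$, and the complex number $t$ satisfies $\operatorname{Re}t\ge\psi(R)+1/R+|\operatorname{Im}t|$, then*
$$|U(t)|\le C\sqrt R\,e^{R|\operatorname{Im}t|}\|U\|,$$
*where $C$ is absolute.*

*Proof.* By the residue theorem, with the contour oriented upward,
$$U(t)=\frac1{2\pi i}\int_{[-iR,iR]\cup\Gamma_R}e^{zt}\hat U(z)\,dz.\tag{6}$$
On the segment, use the Cauchy–Schwarz inequality. On $\Gamma_R$, Lemma 4.1 gives $|e^{zt}B(z)|\le e^{R|\operatorname{Im}t|-\xi/R}$, while (3) gives $|\hat U/B|\le\|U\|(2\xi)^{-1/2}$. Now integrate in $\xi$. □

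Finiteness of $[F]$ does not imply that $F$ is bounded. The next lemma supplies boundedness in our situation. At each point there is a frequency above which elements of $W$ are controlled, and below which elements of $W^\perp$ are controlled.

**LEMMA 4.3.** *Let $U\in W$, and let $G\in L_2(0,\infty)$ be exponentially decaying and orthogonal to $W$. If $|U|\le K|G|+\eta$ on $(0,\infty)$, then*
$$\|U\|_\infty\le C([U]+K[G])+\eta,$$
*where $C$ is absolute.*

*Proof.* Fix $t>0$. Since $\psi(R)+1/R$ decreases from $\infty$ to $0$, we can choose $R$ so that it equals $t$. By (4),
$$\frac z{z-R}\,\frac{\hat U}B\in\mathcal H_-\quad\text{and}\quad\frac z{z+R}\,\frac{\hat G}B\in\mathcal H_+$$
have norms at most $[U]/\sqrt{2R}$ and $[G]/\sqrt{2R}$. For $|z|\ge R$ in the appropriate half-planes, (3) therefore gives
$$|\hat U/B|\le[U]\,(R|\operatorname{Re}z|)^{-1/2},\qquad|\hat G/B|\le[G]\,(R|\operatorname{Re}z|)^{-1/2}.$$
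The segment in (6) contributes exactly $S_RU(t)$. Hence
$$|U(t)-S_RU(t)|\le C[U]\int_0^\infty e^{-\xi/R}(R\xi)^{-1/2}d\xi\le C[U].$$
In the integral defining $S_RG(t)$, deform the segment to the right half of the circle $|z|=R$. There $|e^{zt}B(z)|\le e$ by Lemma 4.1, so
$$|S_RG(t)|\le C[G]\int_{-\pi/2}^{\pi/2}(\cos\theta)^{-1/2}d\theta\le C[G].$$
By (5), the mean of $|G|$ over $[t,t+1/R]$ is at most $C[G]$. The mean of $|U|$ is thus at most $CK[G]+\eta$, and (5) shows that $|S_RU(t)|\le CK[G]+\eta+2[U]$. □

So far the exponents have been arbitrary. Now let $\Omega$ be a finite set of nonnegative integers. We attach the subscript $c\in(0,1]$ to $B,\psi,W$ when $\Lambda=\Omega+c$, and the subscript $*$ when $\Lambda=\Omega\setminus\{0,1\}$.

**LEMMA 4.4.** (a) *If $1\le y_1\le y_2$, then $\psi_c(y_1)-\psi_c(y_2)\le2\log(y_2/y_1)+4$.*

(b) *If $R\ge1$ and $0<\xi=\operatorname{Re}z\le1/2$, then*
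$$|B_*(z)|\le e^4e^{-\xi\psi_c(R)}\max\{1,|z|/R\}^{2\xi}.$$

*Proof.* For $y\ge1$, the function $\chi_y(\nu):=2\nu/(\nu^2+y^2)$ is at most $1$ and has total variation at most $2$ on $[0,\infty)$. The difference $\chi_{y_1}-\chi_{y_2}$ is nonnegative and has integral $2\log(y_2/y_1)$. Its sum over the points $k+c$ is at most its integral plus its total variation. This proves (a).

The same bounds on $\chi_y$ show that $\psi_*(y)\ge\psi_c(y)-4$ for $y\ge1$. With $y=\max\{R,|z|\}$, we obtain
$$\psi_*(|z|)\ge\psi_*(y)\ge\psi_c(R)-2\log(y/R)-8.$$
Now apply Lemma 4.1. □

We identify a function $u$ on $[0,1]$ with $t\mapsto u(e^{-t})$, and write $u_c:=e^{-ct}u$. Thus $\|u_{1/2}\|$ is the norm of $u$ in $L_2(0,1)$, and $u\in V$ exactly when $u_c\in W_c$. For consecutive exponents, the next lemma is a case of [12].

**LEMMA 4.5.** *For $1/4<\beta<1/2$, there is a constant $C_\beta$, independent of $\Omega$, such that $\|(\Pi u)_\beta\|\le C_\beta\|u_\beta\|$.*

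*Proof.* Put $\gamma:=1/2-\beta<1/4$ and $m(y):=B_{1/2}(-\gamma+iy)$. We have
$$(u-\Pi u)_{1/2}=\mathcal B_{1/2}\mathbf1_+\mathcal B_{1/2}^{-1}u_{1/2}.$$
The operators $\mathcal B_{1/2}^{\pm1}$ are convolutions with measures against which $e^{\gamma t}$ is absolutely integrable. Conjugation by $e^{\gamma t}$ replaces their multipliers by $m^{\pm1}$. It therefore suffices to bound the Riesz projection on $L_2(|m|^2dy)$. By [9], its norm is bounded in terms of the supremum, over intervals, of the product of the means of $|m|^2$ and $|m|^{-2}$.

Now
$$\log|m(y)|^2=\int_{1/2-\gamma}^{1/2+\gamma}\psi_c(y)\,dc,$$
so $|m|$ is even and decreasing in $|y|$. For $c\ge1/4$ we have $\psi_c(0)-\psi_c(1)=\sum2/(\nu^3+\nu)\le C$. Together with Lemma 4.4(a), this gives
$$|m(y_1)|^2\le C(y_2/y_1)^{4\gamma}|m(y_2)|^2\qquad(0<y_1\le y_2).$$
On an interval where $\sup|y|=Y$, the mean of $|m|^{-2}$ is at most $|m(Y)|^{-2}$. Since $4\gamma<1$, the mean of $|m|^2$ is at most $C|m(Y)|^2$. □

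## 5. The algebraic moment problem

Fix $1/2<\alpha<1$ and put $\beta:=\alpha/2$. We assume that $\{0,1\}\subset\Omega$ and write $p(f)$ for $p_\Omega(f)$. Constants never depend on $\Omega$.

The Sobolev space $H^\alpha=H^\alpha(\mathbb R)$ has norm
$$\|F\|_{H^\alpha}^2=\frac1{2\pi}\int|1+iy|^{2\alpha}|\hat F(iy)|^2dy.$$
We use the standard bounds $\|F\|_\infty+[F]\le C\|F\|_{H^\alpha}$ and $\|D_\tau F\|\le C|\tau|^\alpha\|F\|_{H^\alpha}$. We also need
$$\Big|\int G\,D_\tau F\,dt\Big|\le C|\tau|\,\|F\|_{H^\alpha}\|G\|^{2\alpha-1}[G]^{2-2\alpha}.\tag{7}$$
To see this, integrate $\|G-S_RG\|^2\le\min\{\|G\|^2,[G]^2/R\}$ against $R^{1-2\alpha}dR$. This bounds $\int|y|^{2-2\alpha}|\hat G(iy)|^2dy$, and (7) follows from Plancherel's theorem and $|e^{iy\tau}-1|\le|y\tau|$.

Let $X$ consist of the restrictions to $t>0$ of real functions $a+F$, with $a$ constant and $F\in H^\alpha$. Its norm is $\inf\{|a|+\|F\|_{H^\alpha}\}$. As functions of $s$, its elements are continuous on $[0,1]$. Let $\mathcal R$ be the space of real $r\in H^\alpha$ that vanish for $t\le0$ and satisfy $\hat r(k)=0$ for $k\in\Omega\setminus\{0,1\}$.

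**LEMMA 5.1.** *Each $f\in X$ can be written as $v+r$, with $v\in V$, $r\in\mathcal R$, and $\|r\|_{H^\alpha}\le C\operatorname{dist}_X(f,V)$.*

*Proof.* After subtracting an element of $V$, we may assume that $f$ is the restriction of some $F$ with $\|F\|_{H^\alpha}\le2\operatorname{dist}_X(f,V)$. Put
$$K:=\mathcal B_*^{-1}F,\qquad r:=\mathcal B_*\big(\mathbf1_+(K-K(0)e^{-t})\big).$$
The operator $\mathcal B_*$ is an isometry of $H^\alpha$. Extension by zero is bounded on the functions in $H^\alpha(0,\infty)$ that vanish at $0$ [11, Chap. 1, §11]. Thus $r\in\mathcal R$ and $\|r\|_{H^\alpha}\le C\|F\|_{H^\alpha}$.

Finally, $f-\mathcal B_*\mathbf1_+K\in W_*\subset V$. The function $\mathcal B_*(\mathbf1_+e^{-t})$ also belongs to $V$, since its transform is $B_*(z)/(z+1)$. □

The main nonlinear estimate comes from comparing the solution with its translates in $t$, as in the variational regularity method of [15].

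**PROPOSITION 5.2.** *Suppose $f=v+r$, with $v\in V$, $r\in\mathcal R$, and $\|f\|_X\le M$. If $h:=p(f)-f$ satisfies $\|h\|_\infty\le1$, then*
$$\|h_{1/2}\|_\infty\le C(M,\alpha)\,\|r_{1/2}\|_{H^\alpha}.$$

*Proof.* Extend $e^f$ to a function $x$ on $\mathbb R$ with $C^{-1}\le x\le C$, differing from a constant by a function of $H^\alpha$ norm at most $C$. Extend $h$ by zero. Put
$$g:=x\Phi'(h),\quad Y:=h_{1/2},\quad G:=g_{1/2},\quad Z:=r_{1/2},\quad Q:=e^{-t}\Phi(h).$$
Then $Y+Z\in W_{1/2}$, and $G\perp W_{1/2}$ by (1). The functions $G$ and $Y$ have the same sign and comparable size. Let
$$d:=\|Z\|_{H^\alpha},\qquad N:=d+[Y]+\|Y\|_\infty<\infty,\qquad\theta:=\alpha-1/2.$$
We must show that $N\le Cd$.

Since $\|Y\|^2\le C\int GY=-C\int GZ$, we have $\|Y\|+\|G\|\le Cd$. Consequently $\int Q\le Cd^2$ and $\|Q\|\le CNd$. These bounds handle $\tau>1$ in the seminorm estimates below, so we take $0<\tau\le1$. For $c=1/2$ or $1$ we shall repeatedly use
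$$\|(D_\tau u)_c-D_\tau(u_c)\|\le C\tau\|u_c\|.\tag{8}$$

We have $|D_\tau g|\le C|D_\tau h|+C|h||D_\tau x|$, and
$$\|YD_\tau x\|\le C\min\{\tau^\alpha N,d\}\le C\tau^{1/2}N^{1/(2\alpha)}d^{1-1/(2\alpha)}\le C\tau^{1/2}N^{1-\theta}d^\theta.$$
Lemma 4.3 applies to $U=Y+Z$, because $|U|\le C|G|+Cd$. Together these facts yield
$$[G]+\|Y\|_\infty\le C\big([Y]+N^{1-\theta}d^\theta\big).\tag{9}$$
In particular, $[G]\le CN$. Similarly, the inequality $|D_\tau\Phi(h)|\le C(|h|+|h(\cdot+\tau)|)|D_\tau h|$ gives $[Q]\le CN^2$.

It remains to estimate $[Y]$. Since $\Phi''\ge1/e$ on $[-1,1]$,
$$(D_\tau h)^2/(2e)\le D_\tau\Phi(h)-\Phi'(h)D_\tau h.$$
Multiply by $xe^{-t}$ and integrate over $\mathbb R$. On $t>0$ we have $D_\tau h+D_\tau r=D_\tau(p(f)-v)\in V$, so (1) allows us to replace $-D_\tau h$ by $D_\tau r$ in the last term. We obtain
$$c\|(D_\tau h)_{1/2}\|^2\le\int\big(e^\tau x(t-\tau)-x(t)\big)Q(t)\,dt+\int G\,(D_\tau r)_{1/2}\,dt.$$
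By (7), the first integral is at most
$$C\tau\big(d^2+(Nd)^{2\alpha-1}N^{4-4\alpha}\big)\le C\tau N^{2-2\theta}d^{2\theta}.$$
By (7) and (8), the second is at most $C\tau dN$, which satisfies the same bound. Hence $[Y]\le CN^{1-\theta}d^\theta$. Combining this with (9) gives $N\le CN^{1-\theta}d^\theta$, as required. □

Proposition 5.2 bounds $\sqrt s\,|h(s)|$. To reach the endpoint $s=0$ we need a weighted form of (2).

**LEMMA 5.3.** *Suppose $\log\bar x\in X$. There are $\kappa\in(0,1]$ and $C$, depending only on $\bar x$ and $\alpha$, such that*
$$\|(p(f_1)-p(f_2))_\beta\|\le C\|(f_1-f_2)_\beta\|$$
*whenever $f_1,f_2,p(f_1),p(f_2)$ are uniformly within $2\kappa$ of $\log\bar x$.*

*Proof.* Put $u:=p(f_1)-p(f_2)$, and write $e^{p(f_1)}-e^{p(f_2)}=wu$ with $|\log w-\log\bar x|\le2\kappa$. Let $w_0$ be the value of $\bar x$ at $s=0$. By (1),
$$w_0u=\Pi(e^{f_1}-e^{f_2})-\Pi((w-w_0)u).$$
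By continuity of $\bar x$, we can fix $\kappa$ and $T$ so that $|w-w_0|\le w_0/(2C_\beta)$ for $t\ge T$. Lemma 4.5 then gives
$$\tfrac12w_0\|u_\beta\|\le C\|(f_1-f_2)_\beta\|+Ce^T\|u_{1/2}\|.$$
By (2), $\|u_{1/2}\|\le C\|(f_1-f_2)_{1/2}\|\le C\|(f_1-f_2)_\beta\|$. □

We combine the last two results by splitting the data, in the manner of nonlinear interpolation [18]. The splitting depends on the point at which the error is evaluated.

**THEOREM 5.4.** *Suppose $\log\bar x\in X$, and let $d_\Omega:=\operatorname{dist}_X(\log\bar x,V_\Omega)$. There are $c,C>0$, depending only on $\bar x$ and $\alpha$, such that*
$$\|\log x_\Omega-\log\bar x\|_\infty\le Cd_\Omega$$
*for every finite $\Omega\supset\{0,1\}$ with $d_\Omega\le c$.*

*Proof.* Write $\log\bar x=v+\bar r$ as in Lemma 5.1, and put $\bar\epsilon:=\|\bar r\|_{H^\alpha}\le Cd_\Omega$. For $0\le\epsilon\le\bar\epsilon$, define
$$\omega(\epsilon):=\sup\{\|p(v+r)-v-r\|_\infty\mid r\in\mathcal R,\ \|r\|_{H^\alpha}\le\epsilon\}.$$
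If $c$ is small, all these functions $v+r$ are within $\kappa$ of $\log\bar x$ uniformly, and within $1$ of it in $X$. By Lemma 2.1, $\omega$ is continuous, and $\omega(0)=0$. It suffices to prove that
$$\omega(\epsilon)\le\kappa\quad\Longrightarrow\quad\omega(\epsilon)\le C\epsilon.\tag{10}$$
Indeed, once $C\bar\epsilon<\kappa$, this prevents $\omega$ from reaching $\kappa$, and so $\omega(\bar\epsilon)\le C\bar\epsilon$.

Assume $\omega(\epsilon)\le\kappa$, and take $r\in\mathcal R$ with $\|r\|_{H^\alpha}\le\epsilon$. The function $(1+z)^\alpha\hat r(z)/B_*(z)$ belongs to $\mathcal H_+$ and has norm at most $\epsilon$. The same bound therefore holds on every vertical line in the right half-plane. For $R\ge1$, split $r=r^\flat+r^\sharp$, where
$$\widehat{r^\flat}=\frac R{z+R}\,\hat r,\qquad\widehat{r^\sharp}=\frac z{z+R}\,\hat r.$$
Both parts lie in $\mathcal R$ and have norm at most $\epsilon$. Write $\psi=\psi_\beta$. Using Lemma 4.4(b), $2\beta=\alpha$, and $|z+R|\ge\max\{R,|z|\}$, we find
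$$\|r^\flat_{1/2}\|_{H^\alpha}\le\epsilon\sup_{\operatorname{Re}z=1/2}\frac{R|B_*(z)|}{|z+R|}\le Ce^{-\psi(R)/2}\epsilon,\tag{11}$$
$$\|r^\sharp_\beta\|\le\epsilon\sup_{\operatorname{Re}z=\beta}\frac{|z|^{1-\alpha}|B_*(z)|}{|z+R|}\le CR^{-\alpha}e^{-\beta\psi(R)}\epsilon,\tag{12}$$
$$\|r_\beta\|\le\epsilon\sup_{\operatorname{Re}z=\beta}\frac{|B_*(z)|}{|1+z|^\alpha}\le Ce^{-\beta\psi(1)}\epsilon.\tag{13}$$

Suppose first that $0<t\le\psi(1)+1$. Choose $R\ge1$ with $\psi(R)+1/R=t$, so that $\psi(R)\ge t-1$. With $u:=p(v+r)-p(v+r^\flat)$ and $h^\flat:=p(v+r^\flat)-v-r^\flat$, we have
$$p(v+r)-v-r=u+h^\flat-r^\sharp.$$
Proposition 5.2 and (11) give $|h^\flat(t)|\le Ce^{t/2}e^{-\psi(R)/2}\epsilon\le C\epsilon$. Lemma 4.2 applied to $u_\beta\in W_\beta$, followed by Lemma 5.3 and (12), gives
$$|u(t)|\le Ce^{\beta t}\sqrt R\,\|u_\beta\|\le CR^{1/2-\alpha}\epsilon\le C\epsilon.$$
Also $|r^\sharp(t)|\le C\epsilon$. Thus the error at $t$ is at most $C\epsilon$.

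For the remaining values of $t$, put $u:=p(v+r)-v$. Lemma 5.3 and (13) give $\|u_\beta\|\le Ce^{-\beta\psi(1)}\epsilon$. Let $t_1:=\psi(1)+1+\pi$. By Lemma 4.2 with $R=1$, we have $|u|\le C\epsilon$ on $[\psi(1)+1,t_1]$ and on the complex segment $[t_1-i\pi,t_1+i\pi]$.

The segment corresponds to the circle $|s|=e^{-t_1}$, and $u$ is a polynomial in $s$. The maximum principle extends the bound to all $t\ge t_1$. Since $\|r\|_\infty\le C\epsilon$, this proves (10). □

We write $C^\sigma[0,1]$ for the Hölder space of order $\sigma$.

**COROLLARY 5.5.** *For the algebraic problem, suppose $0<\bar x\in C^\sigma[0,1]$ with $\sigma>1/2$. Then $x_n\to\bar x$ uniformly in every ordering. Moreover, for each $\eta>0$,*
$$\sup_{\Omega\supset\{0,\dots,m\}}\|x_\Omega-\bar x\|_\infty=O(m^{1/2-\sigma+\eta})\qquad(m\to\infty).$$

*Proof.* Choose $1/2<\alpha<\gamma<\min\{1,\sigma,1/2+\eta\}$. For $u\in C^\gamma[0,1]$, the function $F(t):=u(e^{-|t|})-u(0)$ satisfies
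$$\|F\|+\sup_{\tau>0}\tau^{-\gamma}\|D_\tau F\|\le C\|u\|_{C^\gamma}.$$
Hence $C^\gamma[0,1]$ embeds continuously in $X$.

Extend $\log\bar x$ to a $C^\sigma$ function on $[-1,2]$. Jackson's theorem [7] gives polynomials $q_m$ of degree at most $m$ with uniform error $O(m^{-\sigma})$ there. By Bernstein's inequality, $\|q_{2m}-q_m\|_{C^\gamma[0,1]}=O(m^{\gamma-\sigma})$. Summing over dyadic multiples of $m$ shows that $d_\Omega=O(m^{\gamma-\sigma})$ for every $\Omega\supset\{0,\dots,m\}$. Now apply Theorem 5.4. □

For comparison, the rate in [5] for $\bar x\in C^k$, $k\ge2$, is $o(m^{1-k})$, and it concerns only $\Omega=\{0,\dots,m\}$. We finish by showing that the smoothness assumption cannot be weakened on the Hölder scale.

**PROPOSITION 5.6.** *For the algebraic problem, there is a strictly positive $\bar x\in C^{1/2}[0,1]$ whose estimates in the natural order do not converge uniformly.*

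*Proof.* Let $L_n$ be the Legendre polynomials on $[0,1]$, with $L_n(1)=1$. Put $\ell_n:=L_{n+1}-L_{n-1}$, so that $\ell_n'=2(2n+1)L_n$. The classical estimates [17, §7.32] give $|L_n|\le1$ and
$$|L_n(s)|\le Cn^{-1/2}(s(1-s))^{-1/4},\qquad|\ell_n(s)|\le Cn^{-1/2}(s(1-s))^{1/4}.$$
In particular, $|\ell_n\ell_n'|\le C$. Consequently, when $|s-s'|=\delta$,
$$|\ell_n(s)-\ell_n(s')|\le C\min\{n\delta,\ \delta^{1/2},\ n^{-1/2}\}.$$
Suppose $n_1\ge2$ and $n_{j+1}\ge n_j^2$. At most one $n_j$ lies strictly between $\delta^{-1/2}$ and $\delta^{-1}$, so $f:=\sum_j\ell_{n_j}$ belongs to $C^{1/2}$.

Let $f_j$ be the $j$th partial sum, $n=n_j$, and $\Omega=\{0,\dots,n\}$. Put $x:=e^{f_j}$ and $h:=p(f_j)-f_j$. Then $h+L_{n+1}\in V$, so $\|h\|_2^2\ge1/(2n+3)$. Also $sh'-(n+1)h\in V$. Testing (1) against this polynomial and integrating by parts gives
$$(n+1)\int_0^1x\Phi'(h)h\,ds=x(1)\Phi(h(1))-\int_0^1(sx)'\Phi(h)\,ds.$$
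We have $C^{-1}\le x\le C$ and $\|(sx)'\|_2\le C\sqrt n$, with $C$ absolute. If $\|h\|_\infty\le1$, it follows that
$$n\|h\|_2^2\le C\|h\|_\infty^2+C\sqrt n\,\|h\|_2\|h\|_\infty.$$
In either case, $\|h\|_\infty\ge c_0$ for an absolute constant $c_0>0$.

By Lemma 2.1, we can choose each $n_{j+1}$ so large that
$$\|p(f)-p(f_j)\|_\infty+\|f-f_j\|_\infty<c_0/2,$$
whatever the later choices. For $\bar x:=e^f$ we then have $\|\log x_{n_j}-\log\bar x\|_\infty\ge c_0/2$ for every $j$. □

Together with Note 1 after Corollary 3.4, these results show that $1/2$ is the critical Hölder exponent for uniform convergence in every ordering, in both classical problems. We do not know an exact description of the densities with this property in the algebraic case.

## REFERENCES

[1] A. R. Barron and C.-H. Sheu, *Approximation of density functions by sequences of exponential families*, Ann. Statist., 19 (1991), pp. 1347–1369.

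[2] A. G. Baskakov, *Wiener's theorem and the asymptotic estimates of the elements of inverse matrices*, Funct. Anal. Appl., 24 (1990), pp. 222–224.

[3] G. Baxter, *A norm inequality for a "finite-section" Wiener–Hopf equation*, Illinois J. Math., 7 (1963), pp. 97–103.

[4] J. M. Borwein and W. Huang, *Uniform convergence for moment problems with Fermi–Dirac type entropies*, Z. Oper. Res., 40 (1994), pp. 239–252.

[5] J. M. Borwein and A. S. Lewis, *Convergence of best entropy estimates*, SIAM J. Optim., 1 (1991), pp. 191–205.

[6] P. Borwein, T. Erdélyi, and J. Zhang, *Müntz systems and orthogonal Müntz–Legendre polynomials*, Trans. Amer. Math. Soc., 342 (1994), pp. 523–542.

[7] R. P. Feinerman and D. J. Newman, *Polynomial Approximation*, Williams and Wilkins, Baltimore, MD, 1974.

[8] K. Hamm, B. Hayes, and A. Petrosyan, *An operator theoretic approach to the convergence of rearranged Fourier series*, arXiv:1809.08217.

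[9] R. Hunt, B. Muckenhoupt, and R. Wheeden, *Weighted norm inequalities for the conjugate function and Hilbert transform*, Trans. Amer. Math. Soc., 176 (1973), pp. 227–251.

[10] P. Ishwar and P. Moulin, *On the existence and characterization of the maxent distribution under general moment inequality constraints*, IEEE Trans. Inform. Theory, 51 (2005), pp. 3322–3333.

[11] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer-Verlag, Berlin, 1972.

[12] B. Muckenhoupt, *Mean convergence of Jacobi series*, Proc. Amer. Math. Soc., 23 (1969), pp. 306–310.

[13] D. J. Newman, *A simple proof of Wiener's 1/f theorem*, Proc. Amer. Math. Soc., 48 (1975), pp. 264–265.

[14] H. Samelson, R. M. Thrall, and O. Wesler, *A partition theorem for Euclidean n-space*, Proc. Amer. Math. Soc., 9 (1958), pp. 805–807.

[15] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal., 152 (1998), pp. 176–201.

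[16] P. K. Suetin, *Representation of continuous and differentiable functions by Fourier series of Legendre polynomials*, Soviet Math. Dokl., 5 (1964), pp. 1408–1410.

[17] G. Szegő, *Orthogonal Polynomials*, Fourth Edition, American Mathematical Society, Providence, RI, 1975.

[18] L. Tartar, *Interpolation non linéaire et régularité*, J. Funct. Anal., 9 (1972), pp. 469–489.

[19] A. Zygmund, *Trigonometric Series*, Vol. I, Second Edition, Cambridge University Press, Cambridge, 1959.
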